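# Normalizing the Laplacian Can Both Cure and Cause Localization of the Graph Fourier Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph learning has two standard Fourier bases: the eigenvectors of the Laplacian $\mathbf L$ and those of its normalized version $\hat{\mathbf L}$. Guo et al. (2025) observe on Cora that high-frequency eigenvectors are localized, and that normalization reduces the effect. We show that this effect can be as large as possible in order of magnitude, and can have either sign.

We construct connected, unweighted, planar graphs of bounded degree on which both Laplacians have simple spectrum and: (1) every unit eigenvector of $\hat{\mathbf L}$ has entries $O(n^{-1/2})$; (2) every eigenvector of $\mathbf L$ with eigenvalue at least $\tau>0$ decays exponentially from one vertex, with constants depending only on $\tau$. A second family has the two roles reversed. Dependence on $\tau$ is unavoidable at bounded degree. On these graphs, the choice of Laplacian also moves the worst row-sum norm of bounded high-pass filters between $O(1)$ and $\Theta(\sqrt n)$. The graphs are decorated paths, and the constants, including the degree bound, are not made explicit.

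## 1. Introduction

A classical Fourier mode spreads over the whole domain. Guo et al. (2025) question whether Laplacian eigenvectors deserve the same name, and their main experimental evidence is localization: many eigenvectors keep their energy on a few vertices. Their Figure 3 suggests a partial remedy, which is to pass from $\mathbf L$ to $\hat{\mathbf L}$.

This raises two questions.

- **How much can normalization change the basis?** At bounded degree, it only rescales rows and columns by bounded factors. One might expect a modest effect, or at least a helpful one.
- **How much can it change the barriers to expressive filters?** Guo et al. argue that these barriers hide the defects of the basis. The basis might in turn determine the barriers.

For **the first question**, we construct two graph families. On one, normalization turns a basis that is localized above every fixed positive frequency into a flat one. On the other, it does the opposite (Theorem 3.1). In both, the mean localization score changes by a factor of order $n$, the largest possible.

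For **the second question**, we prove a lower bound valid whenever the spectrum is simple. Delocalized eigenvectors force a large value of the filter norm used in the generalization analysis of Guo et al. (Proposition 4.1). On our examples, the choice of Laplacian decides whether this norm is bounded for high-pass filters, and whether any bounded filter has long range (Theorem 4.2).

## 2. Background

**Graph.** Graphs are finite, simple, unweighted and connected, with $n$ vertices, degrees $d_v$ and maximum degree $d_{\max}$. We write $\mathbf L=\mathbf D-\mathbf A$ and $\hat{\mathbf L}=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$. For either operator $\mathbf M$, let $\mathbf u_1,\dots,\mathbf u_n$ be orthonormal eigenvectors with eigenvalues $\lambda_i$. If the spectrum is simple, they are unique up to sign.

**Localization.** Following McGraw & Menzinger (2008) and Guo et al. (2025), the score of a unit vector is
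$$\operatorname{loc}(\mathbf u)=\sum_v\mathbf u(v)^4\in[1/n,\,1].$$

**Spectral filters.** A filter acts by $h(\mathbf M)=\sum_i h(\lambda_i)\mathbf u_i\mathbf u_i^\top$. It is *bounded* if $|h(\lambda_i)|\le1$ for all $i$. Every choice of responses is realized by a polynomial, and we restrict neither its order nor its Lipschitz constant. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## 3. On the Effect of Normalization on the Graph Fourier Basis

### 3.1. The Concern

By the min–max principle, corresponding eigenvalues of $\mathbf L$ and $\hat{\mathbf L}$ differ by a factor of at most $d_{\max}$. On regular graphs the eigenvectors coincide. It is therefore tempting to treat the two bases of a bounded-degree graph as variants of one dictionary. To test this, we need examples with no hubs, no extreme weights, and no freedom to choose a basis inside a repeated eigenspace.

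### 3.2. Previous Discussions

**Normalization.** McGraw & Menzinger (2008) compare the two settings numerically. Kawamoto & Kabashima (2015) find, by methods of statistical physics, that normalization tends to suppress localization in random graphs. For dense similarity graphs, von Luxburg et al. (2008) discuss unnormalized eigenvectors that degenerate to spikes. Jiang et al. (2026) continue the critique of the Fourier analogy. We know of no earlier bounded-degree example that separates the two bases as Theorem 3.1 does, in either direction.

**Localization in one dimension.** Random two-valued potentials on a line have localized eigenvectors (Carmona et al., 1987), as do random word models (Damanik et al., 2004). Independent disorder does not give constants that are uniform over eigenvectors (del Rio et al., 1996). Uniform localization is known for certain limit-periodic potentials, which take infinitely many values (Damanik & Gan, 2011). We need uniform constants from two building blocks, and the disorder must be invisible to the other Laplacian.

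### 3.3. The Examples

**Theorem 3.1.** *Let $(\mathbf M_{\rm flat},\mathbf M_{\rm loc})$ be either $(\hat{\mathbf L},\mathbf L)$ or $(\mathbf L,\hat{\mathbf L})$. There are a constant $m$ and planar graphs $\mathcal G_N$, $N\ge2$, with $n=mN$ vertices and degrees at most $m+1$, such that:*

1. *Both operators have simple spectrum.*
2. *Every unit eigenvector of $\mathbf M_{\rm flat}$ satisfies $\max_v\mathbf u(v)^2\le 80m/n$.*
3. *For every $\tau>0$ there are $C_\tau,c_\tau>0$, independent of $N$, such that every unit eigenvector of $\mathbf M_{\rm loc}$ with eigenvalue at least $\tau$ has a vertex $v_0$ with*
$$|\mathbf u(v)|\le C_\tau e^{-c_\tau\operatorname{dist}(v,v_0)}\qquad\text{for all }v.$$

*In particular, the mean of $\operatorname{loc}(\mathbf u_i)$ is $\Theta(1/n)$ for $\mathbf M_{\rm flat}$ and $\Theta(1)$ for $\mathbf M_{\rm loc}$.*

*Remark 3.2.* One family serves all $\tau$, and no eigenvector above $\tau$ is excepted. The irregularity can also be rare: at the cost of larger constants, any prescribed fraction below one of the vertices can have degree two (Remark B.4).

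The constants in part 3 must deteriorate as $\tau\to0$. This follows from a standard estimate (cf. Lyons & Oveis Gharan, 2018), which also shows that only $O(1+n\sqrt\tau)$ eigenvalues lie below $\tau$.

**Lemma 3.3.** *On every graph, for either Laplacian, every vertex $v$ and every $\tau\ge0$,*
$$\sum_{\lambda_i\le\tau}\mathbf u_i(v)^2\le d_{\max}\,(1/n+2\sqrt\tau).$$

### 3.4. Origins of the Separation

The graph $\mathcal G_N$ is a path with one of two fixed cells attached at each vertex. Three ingredients produce the separation.

**Source 1: A symmetry seen by one Laplacian only.** Each cell contains a small core, in one of two orientations. Its two terminals are cospectral for $\mathbf M_{\rm flat}$ and not for $\mathbf M_{\rm loc}$. The first operator therefore sees a periodic graph, while the second sees the word of orientations. Attaching graphs at cospectral vertices goes back to Schwenk (1973); see also the latent symmetries of Smith & Webb (2019).

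**Source 2: Gaps at the exceptional frequencies.** At finitely many frequencies, the two cells are singular or look alike even to $\mathbf M_{\rm loc}$. We move all the positive ones into spectral gaps. That decoration opens gaps is due to Schenker & Aizenman (2000). We must do it without creating an eigenvector confined to one cell, for either operator.

**Source 3: A word without double resonances.** Localization proofs exclude frequencies at which two distant windows both fail to force growth (see Jitomirskaya & Zhu, 2019). We exclude these events at all positions and all large scales with the Lovász local lemma, in the spirit of Beck (1984). The word is chosen in stages, each leaving a sparse set of letters free for lower frequencies.

Full proofs are in the appendices.

## 4. On the Barriers to Expressive Spectral Filtering

### 4.1. The Concern

The transductive bound used by Guo et al. (2025, Theorem F.6) contains a term $L_2$ proportional to $\|h(\hat{\mathbf L})\|_\infty$. They estimate it through the polynomial coefficients. For a bounded filter this norm is at most $\sqrt n$, since every row has Euclidean norm at most one. We ask when it is actually large.

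### 4.2. A Lower Bound from the Localization Score

**Proposition 4.1.** *Let $\mathbf M$ have simple spectrum, and let $I$ be a nonempty set of indices. Some filter with responses $\pm1$ on $I$ and $0$ elsewhere satisfies*
$$\|h(\mathbf M)\|_\infty\ge\frac{|I|}{\sqrt3\,n}\Big(\frac1{|I|}\sum_{i\in I}\operatorname{loc}(\mathbf u_i)\Big)^{-1/2}.$$

A basis as flat as the classical one therefore forces the worst order, $\sqrt n$.

### 4.3. Entanglement with Normalization

**Theorem 4.2.** *On the graphs of Theorem 3.1, the following hold with constants independent of $N$.*

1. *Fix $0<\tau\le1/2$. Over bounded filters that vanish at all eigenvalues below $\tau$,*
$$\max_h\|h(\mathbf M_{\rm loc})\|_\infty=O_\tau(1),\qquad \max_h\|h(\mathbf M_{\rm flat})\|_\infty=\Theta(\sqrt n).$$
2. *For every $\varepsilon>0$ there is $R$ such that every bounded filter and every vertex $v$ satisfy*
$$\sum_{w:\operatorname{dist}(v,w)>R}h(\mathbf M_{\rm loc})_{vw}^2\le\varepsilon.$$
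*For $\mathbf M_{\rm flat}$, given any $v$ and $R\ge1$, some bounded filter makes this sum at least $1-O(R/n)$.*

*Remark 4.3.* When $\mathbf M_{\rm loc}=\hat{\mathbf L}$, no increase in polynomial order gives a bounded normalized filter long range. Part 1 concerns only the term $L_2$; the other term of the transductive bound still grows with the order.

## 5. Conclusion

Even on planar graphs of bounded degree, flatness of one graph Fourier basis does not prevent uniform localization of the other above every fixed positive frequency. Normalization can lower or raise the mean localization score by the largest possible order. The choice of Laplacian is thus a choice of dictionary.

## 6. Alternative Views

One may object that our graphs are engineered. They are essentially one-dimensional, their constants are large, and flatness rests on an exact identity. They do not contradict the measurements on Cora, and normalization may well help on typical data. They show that a guarantee to that effect needs assumptions beyond sparsity and planarity. We do not determine the best dependence of $C_\tau$ and $c_\tau$ on $\tau$.

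## References

- Alon, N. and Spencer, J. *The Probabilistic Method*, 4th ed. Wiley, 2016.
- Beck, J. An application of Lovász local lemma: there exists an infinite 01-sequence containing no near identical intervals. In *Finite and Infinite Sets*, 1984.
- Carmona, R., Klein, A., and Martinelli, F. Anderson localization for Bernoulli and other singular potentials. *Commun. Math. Phys.*, 1987.
- Damanik, D. and Gan, Z. Limit-periodic Schrödinger operators with uniformly localized eigenfunctions. *J. Anal. Math.*, 2011.
- Damanik, D., Sims, R., and Stolz, G. Localization for discrete one-dimensional random word models. *J. Funct. Anal.*, 2004.
- del Rio, R., Jitomirskaya, S., Last, Y., and Simon, B. Operators with singular continuous spectrum, IV. *J. Anal. Math.*, 1996.
- Gorodetski, A. and Kleptsyn, V. Non-stationary version of Furstenberg theorem on random matrix products. arXiv:2210.03805, 2022.
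- Guo, Y., Tang, H., Ma, J., Xu, H., and Wei, Z. Position: Spectral GNNs rely less on graph Fourier basis than conceived. *ICML*, 2025.
- Jiang, Q., Wang, C., Lones, M., Chen, D., and Pang, W. Position: Spectral GNNs are neither spectral nor superior for node classification. arXiv:2603.19091, 2026.
- Jitomirskaya, S. and Zhu, X. Large deviations of the Lyapunov exponent and localization for the 1D Anderson model. *Commun. Math. Phys.*, 2019.
- Kawamoto, T. and Kabashima, Y. Limitations in the spectral method for graph partitioning. arXiv:1502.06775, 2015.
- Lyons, R. and Oveis Gharan, S. Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN*, 2018.
- McGraw, P. and Menzinger, M. Laplacian spectra as a diagnostic tool for network structure and dynamics. *Phys. Rev. E*, 2008.
- Schenker, J. and Aizenman, M. The creation of spectral gaps by graph decoration. *Lett. Math. Phys.*, 2000.
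- Schwenk, A. Almost all trees are cospectral. In *New Directions in the Theory of Graphs*, 1973.
- Shubin, C., Vakilian, R., and Wolff, T. Some harmonic analysis questions suggested by Anderson–Bernoulli models. *GAFA*, 1998.
- Smith, D. and Webb, B. Hidden symmetries in real and theoretical networks. *Physica A*, 2019.
- von Luxburg, U., Belkin, M., and Bousquet, O. Consistency of spectral clustering. *Ann. Statist.*, 2008.

## A. Notations

A *frequency* is a real number $\lambda$ together with a choice of operator, called its *type*.

| Type | $f$ | $(\beta,\gamma)$ | $\mu_v$ | Proper frequencies |
|---|---|---|---|---|
| $\mathbf L$ | $\mathbf u$ | $(1,\lambda)$ | $1$ | $\lambda>0$ |
| $\hat{\mathbf L}$ | $\mathbf D^{-1/2}\mathbf u$ | $(1-\lambda,0)$ | $d_v$ | $0<\lambda<2$ |

Put $\alpha_k=\beta k-\gamma$. For both types, the eigenvalue equation is $(\mathbf L-\lambda\operatorname{diag}\mu)f=0$, that is,
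$$\alpha_{d_v}f_v=\sum_{w\sim v}f_w.\tag{1}$$

A *gadget* is a graph $H$ with a root $r$. A *solution* on $H$ satisfies (1) at all non-root vertices. Its *flux* is $\sum_{w\sim r}f_w$.

A frequency is a *pole* of $H$ if some nonzero solution has $f_r=0$. There are finitely many poles. All are proper, because $\mathbf D\pm\mathbf A$ are positive definite once the root row and column are deleted.

Away from poles, there is a unique solution $\chi$ with $\chi_r=1$. The *response* of $H$ is the rational function
$$V_H(\lambda)=\beta d_r-\sum_{w\sim r}\chi_w.$$
We call $H$ *observable* if, at every frequency of either type, the only solution with zero root value and zero flux is zero.

**Lemma A.1.**

- (a) *$V_H(0)=0$ and $-V_H'=\sum_v\mu_v\chi_v^2$, with the root omitted for type $\mathbf L$.*
- (b) *At a pole of an observable gadget, $V_H=\infty$ and every solution has $f_r=0$.*
- (c) *Gluing gadgets at their roots adds their responses and unites their poles. If they are observable with pairwise disjoint poles, the result is observable.*
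- (d) *Let $H^+$ be $H$ with a new root joined to the old one. If $H$ is observable, so is $H^+$, and $V_{H^+}=\beta-1/(\beta-\gamma+V_H)$.*

*Proof.* (a) We have $V_H-\gamma=\chi^\top(\mathbf L-\lambda\operatorname{diag}\mu)\chi$. This expression is stationary in the non-root values of $\chi$, so only the explicit $\lambda$ needs to be differentiated. At $\lambda=0$, $\chi$ is constant.

(b) Let $g_k$ be a $\mu$-orthonormal eigenbasis of the problem with $f_r=0$, with eigenvalues $\nu_k$ and fluxes $\phi_k$. Observability gives $\phi_k\ne0$, and
$$V_H=\beta d_r-\sum_k\frac{\phi_k^2}{\nu_k-\lambda}.\tag{2}$$
At $\lambda=\nu_k$, pairing the equations for a solution with $g_k$ gives $f_r\phi_k=0$.

(c) The first assertion follows from the definitions. A nonzero solution with $f_r=0$ is nonzero on exactly one part, where its flux is nonzero.

(d) Zero value and flux at the new root force zero value and flux at the old root. The formula is (1) at the old root. ∎

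## B. Construction of the Cells

### B.1. Opening Gaps

**Lemma B.1.** *For every finite set $F$ of proper frequencies and every $B>0$, there is an observable planar gadget $W$ with $B\le|V_W|<\infty$ on $F$.*

*Proof.* Define $\omega\in(0,\pi)$ by $2\cos\omega=\alpha_2$. This is possible at every proper frequency except those of type $\mathbf L$ with $\lambda\ge4$. Call a frequency *dyadic* if $\omega$ exists and $\omega/\pi$ is a dyadic rational.

**Step 1: Non-dyadic frequencies.** We find an observable tree $Y$ with $V_Y=0$ at the dyadic members of $F$, and $B\le|V_Y|<\infty$ at the others.

The path with $\ell$ edges, rooted at an end, is observable by Lemma A.1(d). By induction, its responses are
$$-\frac{2\sin(\omega/2)\sin\ell\omega}{\cos((\ell+\frac12)\omega)}\quad(\text{type }\mathbf L),\qquad-\sin\omega\tan\ell\omega\quad(\text{type }\hat{\mathbf L}).$$
Its poles occur where $\omega$ is an odd multiple of $\pi/(2\ell+1)$ or of $\pi/(2\ell)$, respectively. For type $\mathbf L$ and $\lambda\ge4$, the response exceeds $1$ by (2).

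Choose lengths $\ell_1,\ell_2,\dots$ with
$$\ell_k\equiv2^k\pmod{2^{k+1}},\qquad\ell_k\equiv-1\pmod{Q_k}.$$
Here $Q_k$ is the product of the numbers $2\ell_j+1$ for $j<k$ and of the odd parts of the denominators of all rational $\omega/\pi$ arising from $F$.

These congruences define an arithmetic progression. By equidistribution along it, we can also require $|\sin\ell_k\omega|\ge1/(2|F|)$ for every irrational $\omega/\pi$ arising from $F$. For rational, non-dyadic $\omega/\pi$, the denominator does not divide $\ell_k$, so $|\sin\ell_k\omega|$ is again bounded below independently of $k$.

The numbers $2\ell_k+1$ are pairwise coprime, and the $\ell_k$ have distinct 2-adic valuations. Hence the paths have pairwise disjoint poles. For large $k$, their responses on $F$ are finite, zero at dyadic members, and bounded away from zero at the others. Infinitely many share a sign pattern. Glue enough of those to obtain $Y$.

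**Step 2: Dyadic frequencies.** Let $E$ consist of a triangle $r,1,2$ and two paths $2\,3\,4$ and $r\,5\,6$, with root $r$. The determinants of (1) on $\{5,6\}$ and on $\{1,2,3,4\}$ are
$$p_1=\alpha_1\alpha_2-1,\qquad p_2=(\alpha_2\alpha_3-1)p_1-\alpha_1\alpha_2.$$
If $p_1=0$ then $p_2=-1$, so the two parts have disjoint poles.

A nonzero solution on the second part with $f_r=0$ and $f_1+f_2=0$ has $f_1\ne0$. It therefore needs $\alpha_2=-1$ and $p_2=0$. But $\alpha_2=-1$ gives $p_2=-3$ for type $\mathbf L$ and $p_2=-3/4$ for type $\hat{\mathbf L}$. Thus $E$ is observable.

We claim that $V_{E^+}$ is finite and nonzero at every dyadic frequency.

For type $\mathbf L$, write $V_{E^+}=P/Q$, where $Q$ is the determinant on the seven non-root vertices and $P,Q\in\mathbb Z[\lambda]$. The matrix-tree theorem gives $Q(0)=3$. Lemma A.1(a) then gives $P=-21\lambda+O(\lambda^2)$. A dyadic $\lambda=2-2\cos\omega$ is an algebraic integer whose minimal polynomial has constant term $\pm2$. That polynomial divides neither $Q$ nor $P/\lambda$, since their constant terms are odd.

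For type $\hat{\mathbf L}$, we have $\beta=\cos\omega$ and $V_{E^+}=\beta-1/Z(\beta)$, where
$$Z=\alpha_4-\frac{\alpha_1}{p_1}-\frac{(\alpha_2+\alpha_3+2)p_1-\alpha_1}{p_2},\qquad Z(\beta)+Z(-\beta)=-\frac{4p_1}{p_2}.$$
At $\beta=0$ we get $Z=2$, which settles that case. Every other dyadic $\beta$ is Galois conjugate to $-\beta$. If $Z(\beta)$ were $0$ or $1/\beta$, conjugation would give $Z(-\beta)=-Z(\beta)$, and hence $p_1=0$. But then $Z(\beta)=\infty$, a contradiction.

**Step 3: Combination.** Let $F'\supseteq F$ be any finite set of proper frequencies. Apply Step 1 to $F'$ together with the poles of $E$, with a large bound. Glue $Y$ to $E$, and add a new root as in Lemma A.1(d).

The result is observable. At dyadic members of $F'$, its response equals $V_{E^+}$. At the other members, $\beta\ne0$ and its response is within $|\beta|/2$ of $\beta$. In particular, it has no pole in $F'$.

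Repeat, each time adding all earlier poles to $F'$. This gives observable planar gadgets with pairwise disjoint poles. At each member of $F$, their responses have a common sign and are bounded away from zero. Glue sufficiently many. ∎

### B.2. The Cores

The core $K$ has terminals $a,b$ of degree two. Its other vertices are called *inner*.

| $\mathbf M_{\rm flat}$ | Edges of $K$ | Partition |
|---|---|---|
| $\hat{\mathbf L}$ | $12,13,23,34,45,56,\ a1,a4,\ b2,b5$ | $\{a,b\},\{1,2,4,5\},\{3,6\}$ |
| $\mathbf L$ | $12,13,23,34,\ a1,a4,\ b2,b3$ | $\{a,b\},\{1,2,3,4\}$ |

Both cores are planar. Let $\Lambda(\lambda)$ be the $2\times2$ Schur complement of $\mathbf L_K-\lambda\operatorname{diag}\mu$ onto $\{a,b\}$. Let $\phi_a,\phi_b$ be the sums of $f$ over the neighbors of $a,b$ in $K$.

**Lemma B.2.**

- (a) *For the type of $\mathbf M_{\rm flat}$, $\Lambda_{aa}\equiv\Lambda_{bb}$.*
- (b) *For the type of $\mathbf M_{\rm loc}$, $\Lambda_{aa}\not\equiv\Lambda_{bb}$.*
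- (c) *For both types, if (1) holds at the inner vertices and $f_a=f_b=\phi_a=\phi_b=0$, then $f=0$.*

*Proof.* (a) Functions constant on the parts of the partition are preserved by $\mathbf D^{-1}\mathbf L$ in the first core, and by $\mathbf L$ in the second. So for generic $\lambda$, the solution of $(\mathbf L_K-\lambda\operatorname{diag}\mu)f=\mathbf e_a+\mathbf e_b$ has $f_a=f_b$. The symmetric matrix $\Lambda^{-1}$ thus has equal row sums, and hence equal diagonal entries. The same follows for $\Lambda$.

(b) Let $g$ be harmonic at the inner vertices, with $g_a=1$ and $g_b=-1$. Differentiating as in Lemma A.1(a),
$$\Lambda'_{aa}(0)-\Lambda'_{bb}(0)=-\sum_v\mu_v\frac{(1+g_v)^2-(1-g_v)^2}{4}=-\sum_v\mu_vg_v.$$
In the first core, the inner values are $(5,-3,2,4,-6,-6)/16$, so $\sum g_v=-1/4$. In the second, they are $(3,-7,-4,8)/20$, so $\sum d_vg_v=-3/5$.

(c) In the first core, $f_1+f_4=f_2+f_5=0$. Adding the equations at $1$ and $4$ gives $f_3=0$. The equations at $3$, $2$ and $5$ then give $f_2=0$, $f_1=0$ and $f_6=0$.

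In the second core, $f_4=-f_1$ and $f_3=-f_2$. The equations at $1$ and $4$ give $\alpha_3f_1=0$ and $f_2=\alpha_2f_1$. If $f\ne0$, then $f_1\neq0$ and $\alpha_3=0$. The equation at $2$ now gives $\alpha_2=1$. But $\alpha_3=0$ forces $\alpha_2\in\{-1,0\}$. ∎

### B.3. The Cells

**Proposition B.3.** *There are observable planar gadgets $H_0,H_1$ of equal size for which $\Delta_s=\alpha_2+V_{H_s}$ satisfies the following.*

1. *For the type of $\mathbf M_{\rm flat}$, $\Delta_0\equiv\Delta_1$.*
2. *For the type of $\mathbf M_{\rm loc}$, let $\Sigma$ be the set of $\lambda\ge0$ with $\min_s|\Delta_s(\lambda)|\le2$, restricted to $\lambda\le2$ for type $\hat{\mathbf L}$. Then $\Sigma$ is a finite union of compact intervals, it contains no pole of either gadget, and $\Delta_0\ne\Delta_1$ on $\Sigma\setminus\{0\}$.*

*Proof.* Consider functions on $K$ that satisfy (1) at the inner vertices and have $f_a=\phi_a=0$. Nonzero ones exist only where the inner system is singular or $\Lambda_{ab}=0$. Since $\Lambda_{ab}(0)<0$, this happens at a finite set $F$ of proper frequencies.

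At each such frequency, Lemma B.2(c) shows that $(f_b,\phi_b)$ determines the function. Symmetry of the matrix gives $f_b\phi_b'=f_b'\phi_b$ for any two such functions, so these pairs lie on one line. Hence, for all sufficiently large $|X|$, the equation $(\alpha_2+X)f_b=\phi_b$ forces $f=0$.

Take $W$ from Lemma B.1 with responses that large on $F$. Let $H_0'$ be $K$ rooted at $a$, with $W$ glued at $b$. Choose $W$ to meet the same requirements with $a,b$ exchanged, and define $H_1'$ accordingly.

A solution on $H_s'$ with zero root value and flux vanishes on $K$, by the preceding argument with $X=V_W$. It then vanishes on $W$ by observability. So both gadgets are observable. Eliminating the non-root terminal gives
$$V_{H_0'}-V_{H_1'}=\frac{(\Lambda_{aa}-\Lambda_{bb})\det(\Lambda+V_W\mathbf I)}{(\Lambda_{aa}+V_W)(\Lambda_{bb}+V_W)}.$$
For $\lambda<0$, $\Lambda$ is positive definite and $V_W\ge0$, so the determinant is positive. By Lemma B.2, the difference vanishes identically for the type of $\mathbf M_{\rm flat}$, and has finitely many zeros for the other type.

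Let $F'$ consist of the proper ones among these zeros and all poles of $H_0',H_1'$. Take $W'$ from Lemma B.1 for $F'$, and glue it to the root of $H_s'$ to form $H_s$. These gadgets are observable by Lemma A.1(c), and the difference of their responses is unchanged.

If the responses of $W'$ are large enough, both $|\Delta_s|$ exceed $2$ on $F'$. At poles of $W'$, both are infinite. For type $\hat{\mathbf L}$ and $\lambda=2$, $V_{H_s}$ is a Schur complement of $-(\mathbf D+\mathbf A)$. This matrix is negative definite because $H_s$ contains a triangle, so $\Delta_s(2)<-2$. Finally, the $\Delta_s$ are rational, and for type $\mathbf L$ they tend to $-\infty$ as $\lambda\to\infty$. Part 2 follows. ∎

*Remark B.4.* In Step 1 of Lemma B.1, the paths can be taken arbitrarily long without changing their number. Doing so in the last tree used for $W'$ makes the fraction of degree-two vertices arbitrarily close to one.

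## C. Choice of the Word

In this appendix, $\Delta_0,\Delta_1$ and $\Sigma$ are as in Proposition B.3(2). Put
$$T_s=\begin{pmatrix}\Delta_s&-1\\1&0\end{pmatrix},\qquad\Sigma_\tau=\Sigma\cap[\tau,\infty).$$
A random word is *$q$-free* if its letters are independent, each is either fixed or a fair bit, and every $q$ consecutive positions contain two adjacent fair bits. Write $T^{(\ell)}=T_{s_\ell}\cdots T_{s_1}$.

The next lemma is a Furstenberg-type estimate. Its proof combines the spectral gap method of Shubin et al. (1998) with the dissolving of atoms used by Gorodetski & Kleptsyn (2022). We include it for the uniformity we need.

**Lemma C.1.** *For all $\tau>0$ and $q\geq2$ there are $C,c>0$ such that, for every $q$-free word of length $\ell$, every $\lambda\in\Sigma_\tau$ and every unit vector $\mathbf z$,*
$$\Pr\big(\|T^{(\ell)}\mathbf z\|\le e^{c\ell}\big)\le Ce^{-c\ell}.$$

*Proof.* By compactness, there are $M$ and an integer $k$ with $\|T_s\|\le M$ and $k|\Delta_1-\Delta_0|\ge3$ on $\Sigma_\tau$.

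Let $\pi$ be either of two unitary representations of $SL_2(\mathbb R)$ on functions on the projective line:

- $\pi(g)\varphi(x)=\varphi(g^{-1}x)$, with counting measure;
- $\pi(g)\varphi(x)=\varphi(g^{-1}x)/\|g^{-1}x\|$, with normalized arc length, where $x$ is represented by a unit vector.

We claim that two fair bits give $\|\mathbb E\pi(T_sT_{s'})\|\le1-\eta$, where $\eta=(40k)^{-2}$. Otherwise, for some unit $\varphi$, the four vectors $\pi(T_sT_{s'})\varphi$ are pairwise within $4\sqrt\eta$. Then $\psi=\pi(T_0)\varphi$ is moved by at most $4\sqrt\eta$ by each of
$$T_1T_0^{-1}=\begin{pmatrix}1&\Delta_1-\Delta_0\\0&1\end{pmatrix},\qquad T_0^{-1}T_1=\begin{pmatrix}1&0\\\Delta_0-\Delta_1&1\end{pmatrix}.$$

Consider the probability measure with density $|\psi|^2$. The set $\{|x_1|\le|x_2|\}$ and its images under the powers $\pm k$ of the first matrix are pairwise disjoint. The mass of each image is within $8k\sqrt\eta=1/5$ of the mass of the set. So the set has mass at most $7/15$. The second matrix gives the same bound for $\{|x_2|\le|x_1|\}$. The two sets cover the line, a contradiction.

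By independence, $\|\mathbb E\pi(T^{(\ell)})\|\le e^{-\eta\lfloor\ell/q\rfloor}$. Test this on point masses in the first representation. In the second, use $\langle\pi(g)1,1\rangle\ge\|g\|^{-1}$ and Jensen's inequality. For all directions $x,y$, we obtain
$$\Pr(T^{(\ell)}x=y)\le e^{-\eta\lfloor\ell/q\rfloor},\qquad\mathbb E\log\|T^{(\ell)}\|\ge\eta\lfloor\ell/q\rfloor.$$

Fix $j$ for which the first bound is at most $1/4$. There is $\rho\in(0,1)$ such that, uniformly in all the data,
$$\Pr\big(|\sin\angle(T^{(j)}x,y)|<\rho\big)\le1/4.$$
Indeed, there are finitely many laws and finitely many sets of words of length $j$. A failure as $\rho\to0$ would therefore give, along a convergent subsequence of $(\lambda,x,y)$, an atom of mass greater than $1/4$.

Write $T^{(\ell)}=ST^{(j)}$, with $S$ independent of $T^{(j)}$, and let $y$ be a most contracted direction of $S$. For a unit vector $w$, the norm $\|Sw\|$ is at least $\|S\|\,|\sin\angle(w,y)|$, and also at least $\|S\|^{-1}$. Hence
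$$\mathbb E\log\|T^{(\ell)}\mathbf z\|\ge\tfrac12\mathbb E\log\|S\|+\log\rho-j\log M.$$
This is at least $1$ for some uniform length $\ell=\ell_*$.

The logarithm is bounded in modulus by $\ell_*\log M$. So for a small uniform $t\in(0,1]$, we have $\mathbb E\|T^{(\ell_*)}\mathbf z\|^{-t}\le e^{-t/2}$. Conditioning block by block gives $\mathbb E\|T^{(\ell)}\mathbf z\|^{-t}\le Ce^{-t\ell/(2\ell_*)}$. Markov's inequality finishes the proof, with $c=t/(4\ell_*)$. ∎

We use the **local lemma** in the following form (Alon & Spencer, 2016, Lemma 5.1.1). Let finitely many events $\mathcal E$ be determined by independent variables, and write $\mathcal E'\sim\mathcal E$ when two distinct events share a variable. If weights $w_{\mathcal E}\in[0,1)$ satisfy
$$\Pr(\mathcal E)\le w_{\mathcal E}\prod_{\mathcal E'\sim\mathcal E}(1-w_{\mathcal E'}),$$
then some outcome avoids all the events.

For a word $s_1,\dots,s_N$, consider the recurrence
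$$f_{j-1}+f_{j+1}=\Delta_{s_j}f_j\quad(1\le j\le N),\qquad f_0=\beta f_1,\quad f_{N+1}=\beta f_N.\tag{3}$$
Put $\mathbf z_x=(f_x,f_{x-1})^\top$ for $1\le x\le N+1$, so that $\mathbf z_{x+1}=T_{s_x}\mathbf z_x$.

**Proposition C.2.** *For every $N$ there is a word with the following property. For every $\tau>0$, every $\lambda\in\Sigma_\tau$ and every nonzero solution of (3), if $x_0$ maximizes $\|\mathbf z_x\|$, then*
$$\|\mathbf z_y\|\le C_\tau e^{-c_\tau|y-x_0|}\|\mathbf z_{x_0}\|\qquad\text{for all }y.$$
*The constants do not depend on $N$.*

*Proof.* **Stages.** Let $Z(q)=\{j:j\equiv0\text{ or }1\bmod q\}$. We choose $q_1=2,q_2,\dots$, independently of $N$, each a proper multiple of the previous one. Stage $i$ fixes the letters on $Z(q_i)\setminus Z(q_{i+1})$. It secures the conclusion on $\Sigma_{1/i}$ *for every choice of the remaining letters*. Position $1$ is never fixed, and we set $s_1=0$.

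At stage $i$, make the letters to be fixed independent fair bits. For any assignment on $Z(q_{i+1})$, the word is $(2q_i+1)$-free in both directions. Take $C,c$ from Lemma C.1. They do not depend on $q_{i+1}$ or on the assignment. The lemma also applies to backward products, since exchanging the two coordinates conjugates $T_s^{-1}$ to $T_s$.

**Slow positions.** Fix the assignment for now. Given $x$, $\ell$ and $\lambda$, propagate a nonzero vector $\mathbf z_x$ in both directions. Impose one condition on each side:

- if $x\pm\ell$ lies in $[1,N+1]$, require $\|\mathbf z_{x\pm\ell}\|\le e^{c\ell}\|\mathbf z_x\|$;
- otherwise, require the boundary condition of (3) on that side.

Call $x$ *slow at $(\ell,\lambda)$* if some nonzero vector meets both conditions. We only use cases where at least one condition is of the first kind.

Each condition says that a binary quadratic form is nonpositive. Its set of directions is therefore empty, a closed arc, or the whole projective line. For a boundary condition it is a single point. The two sets depend on disjoint letters.

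Mark the clockwise endpoint of each arc, and a fixed point if the set is the whole line. If the two sets meet, the marked point of one lies in the other. If one is a single point, that point lies in the other. Conditioning on each side in turn, Lemma C.1 gives
$$\Pr\big(x\text{ is slow at }(\ell,\lambda)\big)\le2Ce^{-c\ell}.\tag{4}$$

**Double resonances.** Slowness is a fixed closed semialgebraic condition on the six coefficients of the two forms, by the Tarski–Seidenberg theorem. These coefficients are rational in $\lambda$, of degree $O(\ell)$. So the $\lambda\in\Sigma_{1/i}$ at which $x$ is slow form $O(\ell)$ compact intervals.

Let $x<y$ and $\ell=\lfloor(y-x)/2\rfloor$. The slow sets of $x$ and $y$ depend on disjoint windows of at most $2\ell$ letters each. If they meet, an endpoint of an interval of one lies in the other. By independence and (4), this has probability at most $C'\ell e^{-c\ell}$.

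Let $\mathcal E_{xy}$ be the event that they meet for *some* assignment on $Z(q_{i+1})$. The two windows contain at most $8\ell/q_{i+1}+4$ positions of that set. Choose $q_{i+1}$ large, and then $\ell_i$ large. For $\ell\ge\ell_i$,
$$\Pr(\mathcal E_{xy})\le16\cdot2^{8\ell/q_{i+1}}C'\ell e^{-c\ell}\le e^{-c\ell/2}.$$

Give each such event the weight $e^{-c\ell/4}$. A letter belongs to at most $8\ell$ events of scale $\ell$. Increase $\ell_i$ until all weights are at most $1/2$ and
$$\sum_{\ell\ge\ell_i}8\ell e^{-c\ell/4}\le c/32.$$
An event of scale $\ell$ uses at most $4\ell$ letters. The product in the local lemma is therefore at least $e^{-2\cdot4\ell\cdot c/32}=e^{-c\ell/4}$. So we can fix the letters of stage $i$ to avoid every $\mathcal E_{xy}$ of scale at least $\ell_i$.

**Decay.** Take a solution of (3) for the final word, with $\lambda\in\Sigma_{1/i}$. Suppose $\ell=\lfloor|y-x_0|/2\rfloor\ge\ell_i$. By maximality, $x_0$ is slow at $(\ell,\lambda)$, so $y$ is not. The solution obeys both boundary conditions. Hence, on some side of $y$ that stays inside $[1,N+1]$,
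$$e^{c\ell}\|\mathbf z_y\|<\|\mathbf z_{y\pm\ell}\|\le\|\mathbf z_{x_0}\|.$$
Smaller distances are absorbed in the constant. ∎

## D. Proofs of the Main Results

### D.1. Proof of Theorem 3.1

Take the cells of Proposition B.3, of common size $m$, and the word of Proposition C.2. Form $\mathcal G_N$ by joining the roots of $H_{s_1},\dots,H_{s_N}$ in a path. It is planar and has degrees at most $m+1$. Its balls of radius $R$ have at most $m(2R+1)$ vertices.

**Reduction to the path.** Let $f$ be an eigenfunction of either type, with root values $f_1,\dots,f_N$. They are not all zero: otherwise (1) at the roots would make every flux zero, and observability would give $f=0$.

Choose $j$ maximizing $|f_j|$. By Lemma A.1(b), $\lambda$ is not a pole of $H_{s_j}$. Eliminating that cell gives equation $j$ of (3). Since $|\beta|\le1$, it follows that $|\Delta_{s_j}|\le2$.

By Proposition B.3, $\lambda$ is then a pole of neither cell, and for $\mathbf M_{\rm loc}$ it lies in $\Sigma$. Thus $f=f_j\chi^{(s_j)}$ on every cell $j$, where $\chi^{(s)}$ is the solution on $H_s$ with root value one. All of (3) holds. So $f_1$ determines $f$, which proves part 1.

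**The flat operator.** Here $\Delta_0=\Delta_1=2\cos\kappa$ for a real $\kappa$. The recurrence gives $f_j=2\cos(r\kappa)f_{j+r}-f_{j+2r}$, and hence
$$f_j^2\le5(f_{j+r}^2+f_{j+2r}^2).$$
The same holds to the left. Summing over $1\le r\le\lfloor(N-1)/4\rfloor$, toward the farther end, gives $f_j^2\le(40/N)\sum_{k=1}^Nf_k^2$.

By Lemma A.1(a), the squared norm of $\mathbf u$ on cell $j$ is $(e_j-V')f_j^2$. Here $V$ is the common response, $-V'\ge0$, and $e_j\in\{1,2\}$ accounts for the root's own mass or its path edges. These weights differ by a factor of at most two. Every cell therefore carries at most $80/N$ of the energy, which proves part 2.

**The localizing operator.** The functions $\chi^{(0)},\chi^{(1)}$ are bounded on the compact, pole-free set $\Sigma$. So $|\mathbf u(v)|\le C|f_j|$ on cell $j$. A unit eigenvector has $\|\mathbf z_{x_0}\|\le2$. Proposition C.2 now gives part 3, with $v_0$ the root of cell $\min(x_0,N)$.

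**Mean scores.** Both Laplacians have trace at least $n$ and norm at most $2d_{\max}$. Hence at least $n/(4d_{\max})$ eigenvalues are at least $1/2$. For $\mathbf M_{\rm loc}$, each corresponding eigenvector has half its energy on boundedly many vertices, so its score is bounded below. For $\mathbf M_{\rm flat}$, use $\operatorname{loc}(\mathbf u)\le\max_v\mathbf u(v)^2$. ∎

### D.2. Proof of Lemma 3.3

Let $\mathbf u$ be a unit vector spanned by eigenvectors with $\lambda_i\le\tau$. The corresponding $f$ has $\sum f_v^2\le1$ and $f^\top\mathbf Lf\le\tau$. Some vertex has $f^2\le1/n$. Along a simple path from it to $v$, Cauchy–Schwarz gives
$$f_v^2\le1/n+\sum_{xy\in\text{path}}|f_x-f_y|\,|f_x+f_y|\le1/n+2\sqrt\tau.$$
Now use $\mathbf u(v)^2\le d_{\max}f_v^2$ and maximize over $\mathbf u$. ∎

### D.3. Proof of Proposition 4.1

Choose the signs independently and uniformly. The entry $h(\mathbf M)_{vw}$ has mean zero and variance
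$$S_{vw}=\sum_{i\in I}\mathbf u_i(v)^2\mathbf u_i(w)^2.$$
Its fourth moment is at most $3S_{vw}^2$, so its mean modulus is at least $\sqrt{S_{vw}/3}$.

The matrix $S$ is positive semidefinite, with nonnegative entries and row sums at most one. Its eigenvalues thus lie in $[0,1]$, and
$$\sum_{v,w}S_{vw}^2\le\operatorname{tr}S=\sum_{i\in I}\operatorname{loc}(\mathbf u_i).$$
By Hölder's inequality,
$$|I|=\sum_{v,w}S_{vw}\le\Big(\sum_{v,w}S_{vw}^{1/2}\Big)^{2/3}\Big(\sum_{v,w}S_{vw}^2\Big)^{1/3}.$$
So the expected average absolute row sum is at least the stated bound. ∎

### D.4. Proof of Theorem 4.2

For $\mathbf M_{\rm loc}$, every eigenvector with $\lambda_i\ge\tau$ has half its energy within a distance $R_\tau$ of its center $v_0$. Since $\sum_i\mathbf u_i(w)^2=1$ at every vertex, at most $2m(2R_\tau+1)$ of them share a center. Balls grow linearly, so summing over centers gives
$$\sum_{\lambda_i\ge\tau}|\mathbf u_i(v)\mathbf u_i(w)|\le C'_\tau e^{-c_\tau\operatorname{dist}(v,w)/2}.\tag{5}$$

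Summing (5) over $w$ proves the first half of part 1. The second half follows from Proposition 4.1 with $I=\{i:\lambda_i\ge1/2\}$, together with the upper bound $\sqrt n$.

For part 2, split row $v$ of $h(\mathbf M_{\rm loc})$ at frequency $\tau$. By Lemma 3.3, the low part has squared norm at most $d_{\max}(1/n+2\sqrt\tau)$. We may assume $n>R$, since otherwise the sum is empty. By (5), the energy of the high part beyond distance $R$ tends to zero uniformly in $N$, $v$ and $h$. Choose $\tau$ small and then $R$ large.

For $\mathbf M_{\rm flat}$, give all eigenvalues independent random signs. Every row has unit norm, and every entry has second moment at most $80m/n$. Some choice of signs therefore leaves energy at most $80m^2(2R+1)/n$ within distance $R$ of $v$. ∎
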